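\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\rn}[1]{\|#1\|_{2,\infty}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{Layer Collapse Ends Before Quadratic Time Begins:\\
The Cost of Deep Attention with Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Alman and Song 2025] introduced layer collapse: a Self Attention Network with small weights and constant depth is close to a network with one layer. We ask whether such a network is also as cheap to evaluate as one layer, and what happens to its cost as the depth grows.

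There are two sharp thresholds. Take $n$ tokens of dimension $O(\log n)$, weights of norm at most $\eta=n^{-\Theta(1)}$, and $L=c\,\eta^{-1}\ln(1/\eta)$ layers with skip connections. Layer collapse holds exactly when $c<2$. For $c\le 2$, the whole network can be evaluated to error $1/\mathrm{poly}(n)$ in time $(n+L)^{1+o(1)}$. For $2<c\le4$, the optimal time under the Strong Exponential Time Hypothesis is $(nL)^{1\pm o(1)}$. For $c>4$, the same hypothesis forces time $(n^2L)^{1-o(1)}$, although each layer on its own can still be approximated in almost linear time.

The same three running times appear if the total value weight is bounded and the logits grow. The second transition is then the known one, at logits of order $\log n$. The first is new, and occurs at logits of order $1$.
\end{abstract}

\section{Introduction}

Large language models are deep stacks of attention layers \cite{vsp17}, so their cost is governed by two numbers, the context length $n$ and the depth $L$. We study this cost for the following model.

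\begin{definition}[Self Attention Network]\label{def:san}
A network $S$ with $L$ layers and $H$ heads has weights $Q_{\ell,h},K_{\ell,h},V_{\ell,h}\in\R^{d\times d}$ for $0\le \ell<L$ and $h\in[H]$. Put $W_{\ell,h}:=Q_{\ell,h}K_{\ell,h}^\top$. On input $X^0=X\in\R^{n\times d}$, it computes
\[
X^{\ell+1}=X^\ell+\sum_{h=1}^H \mathsf{softm}\big(X^\ell W_{\ell,h}(X^\ell)^\top\big)X^\ell V_{\ell,h}
\]
and returns $S(X):=X^L$. Here $\mathsf{softm}$ is the row-wise softmax. We call $S$ \emph{$\eta$-bounded} if every $Q_{\ell,h},K_{\ell,h},V_{\ell,h}$ has spectral norm at most $\eta$. We call it \emph{$(\beta,T)$-bounded} if every $\|W_{\ell,h}\|\le\beta$ and $\sum_{\ell,h}\|V_{\ell,h}\|\le T$. Input rows always have Euclidean norm at most $1$.
\end{definition}

\paragraph{Small Weights and Layer Collapse}
Alman and Song \cite{as23} showed that one head with $d=O(\log n)$ can be approximated in time $n^{1+o(1)}$ if its logits are $o(\log n)$. Under the Strong Exponential Time Hypothesis (SETH), logits of order $\log n$ require essentially quadratic time. In \cite{as25} they describe a drawback of small weights. For constant $L$ and $H$, a network with weights of size $\eta$ is within $O(\eta)$ of a one-layer network. They call this \emph{layer collapse}, and argue from it that expressive transformers must take quadratic time.

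\paragraph{The Cost of Many Layers}
Existing fast algorithms process every token at every layer, and so take time at least $nL$ \cite{as23,lss24}. For unrestricted weights, Saha, Xu, Ye and Yu \cite{sxyy26} proved that layers cannot share work: SETH forces time $LHn^{2-o(1)}$. Layer collapse suggests that small weights could be different.
\begin{center}
\emph{If a deep network is as weak as one layer, is it also as cheap as one layer?\\ When the collapse ends, does quadratic time begin?}
\end{center}
The collapse does not itself answer the first question. Its error is dictated by $\eta$, whereas an algorithm must reach any prescribed error $n^{-C}$.

\paragraph{Two Thresholds in the Depth}
In the family below, the answer to the first question is yes and the answer to the second is no. Quadratic time begins at twice the depth at which the collapse ends. All logarithms are natural.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:main:informal}
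Let $d=O(\log n)$ and $\eta=n^{-\Theta(1)}$. Consider $\eta$-bounded networks with one head and $L=c\,\eta^{-1}\log(1/\eta)$ layers. All of them are within $o(1)$ of a one-layer network if and only if $c<2$. The time to evaluate them to error $1/\mathrm{poly}(n)$ is
\begin{itemize}
\item $(n+L)^{1+o(1)}$ if $c\le2$;
\item $(nL)^{1\pm o(1)}$ if $2<c\le4$;
\item at least $(n^2L)^{1-o(1)}$ if $c>4$.
\end{itemize}
The lower bounds on time assume SETH.
\end{theorem}

The first bound is essentially the time to read the tokens and the weights. The last is essentially the number of operations in the direct computation.

Here is the reason for the constants. Skip connections let the common part of the tokens grow to size $e^{\eta L}=\eta^{-c}$, while the differences between tokens stay bounded. The common part adds the same vector, of size up to $\eta^{2-c}$, to every row of logits. So attention stops being nearly uniform at $c=2$.

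The rows of the attention matrix remain nearly equal for every $c$, so a single layer is always easy. What changes at $c=4$ is the growth of errors. An error in the differences enters the logits through the keys, where it meets the large common part of the query. It returns to the differences only because two queries are slightly different. Each step costs a factor $\eta^2$, so this feedback has strength $\eta^{4-c}$. For $c>4$ it can lift a signal of size $e^{-O(\log^2 n)}$ to size $1/\mathrm{poly}(n)$, and signals that small can encode hard problems.

\paragraph{Two Thresholds in the Logits}
Our methods also cover the scaling in which each value matrix has norm $1/L$ and the logits need not be small.

\begin{theorem}[Informal version of Theorem~\ref{thm:logits}]\label{thm:logits:informal}
Let $d=O(\log n)$ and $L=n^{\Theta(1)}$. The time to evaluate $(\beta,1)$-bounded networks with one head to error $1/\mathrm{poly}(n)$ is
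\begin{itemize}
\item $(n+L)^{1+o(1)}$ if $\beta=o(1)$;
\item $(nL)^{1\pm o(1)}$ if $\Omega(1)\le\beta\le o(\log n)$;
\item at least $(n^2L)^{1-o(1)}$ if $\beta=\omega(\log n)$.
\end{itemize}
The lower bounds assume SETH.
\end{theorem}

The last item is a bounded-weight form of the theorem of \cite{sxyy26}. The first two show that the easy regime of \cite{as23} contains a further sharp transition.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes notation. Section~\ref{sec:perturb} bounds the growth of tokens and of errors. Section~\ref{sec:collapse} locates the end of layer collapse. Section~\ref{sec:alg} gives the algorithms and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:together} assembles the two theorems, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Rank Collapse and Layer Collapse}
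Dong, Cordonnier and Loukas \cite{dcl21} proved that attention with small weights and no skip connections drives all tokens to one point. Their splitting of the tokens into a common part and a residual is used in \cite{as25} and here. Viewing a deep network as a map that transports a test token is standard in the mean-field literature \cite{sabp22,glpr23}. Lipschitz bounds for one layer appear in \cite{cap24}. To reach $c=4$ we must follow the error in the residual separately from the total error.

\paragraph{Fine-Grained Complexity of Attention}
Lower bounds for one head appear in \cite{kwh23,as23,hap26}. The polynomial method of \cite{as23} was extended to gradients in \cite{as24} and to several layers in \cite{lss24}. The closest lower bound is that of \cite{sxyy26}, whose heads imitate hard attention by means of large logits. We borrow its layout, with two lists of vectors in the tokens and a third in the weights. Combining several evaluations of a smooth kernel to count pairs at a given distance is an idea from \cite{acss20,ag24}. To our knowledge, the running time $n+L$, the tight bound $nL$, and the thresholds $c=2$, $c=4$ and $\beta=\Theta(1)$ are new.

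\paragraph{Coresets}
Coresets for a single head are studied in \cite{sm26,lak26}. We need one subset of tokens that serves all layers, although the tokens move. We select it with two known tools, Carath\'eodory reduction \cite{ll12} and barycentric spanners \cite{ak04}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:preli:basic} collects facts about softmax averages. Section~\ref{sec:preli:problem} states the computational problem and the hardness assumption.

\subsection{Basic Notation and Facts}\label{sec:preli:basic}

We write $\|\cdot\|$ for the Euclidean and spectral norms. If $X$ has rows $x_i$, regarded as column vectors, then $\rn{X}:=\max_i\|x_i\|$ and $\diam(X):=\max_{i,j}\|x_i-x_j\|$. The diameter plays the role of $\|\mathsf{Res}(X)\|_\infty$ in \cite{as25}. For scalars, $\osc(a):=\max_ja_j-\min_ja_j$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

For a network, put $v_\ell:=\sum_h\|V_{\ell,h}\|$ and $T_\ell:=\sum_{k<\ell}v_k$. Since $v_\ell e^{T_\ell}\le e^{T_{\ell+1}}-e^{T_\ell}$, a $(\beta,T)$-bounded network satisfies
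\begin{align}\label{eq:sum}
\sum_\ell v_\ell e^{T_\ell}\le e^T.
\end{align}
An $\eta$-bounded network is $(\eta^2,\eta LH)$-bounded.

We will also run networks on tokens with \emph{multiplicities} $w_j\ge0$, not all zero. A head then has attention weights $p_{ij}\propto w_j\exp(x_i^\top Wx_j)$ and \emph{output} $o_i:=\sum_jp_{ij}x_j$, and it adds $V^\top o_i$ to $x_i$. We write $F^w_\ell$ for the resulting layer. Equal multiplicities give the ordinary layer $F_\ell$.

The \emph{tilt} of a probability vector $p$ by scalars $a_j$ is the probability vector proportional to $p_je^{a_j}$.

\begin{fact}\label{fac:tilt}
Let $p(t)$ be the tilt of $p$ by $ta$. For vectors $z_j$ and scalars $a'_j$, the following hold.
\begin{itemize}
\item {\bf Part 1.} $\frac{d}{dt}\E_{p(t)}z=\Cov_{p(t)}(a,z)$, and $\|\Cov_p(a,z)\|\le\frac14\osc(a)\diam(z)$.
\item {\bf Part 2.} $\|\E_{p(1)}z-\E_pz\|\le\frac14\osc(a)\diam(z)$.
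\item {\bf Part 3.} $\|\Cov_{p(1)}(a',z)-\Cov_p(a',z)\|\le\frac12\osc(a)\osc(a')\diam(z)$.
\end{itemize}
\end{fact}
\begin{proof}
The derivative is a direct calculation. For the bound, project $z$ onto a unit vector, apply Cauchy--Schwarz, and use that a standard deviation is at most half the range. Integrating gives Part 2. For Part 3, write the covariance as the mean of $\frac12(a'_j-a'_k)(z_j-z_k)$ under $p\otimes p$, and apply Part 2 to the tilt by $a_j+a_k$.
\end{proof}

\begin{fact}\label{fac:count}
If $d=O(\log n)$ and $1\le D=o(\log n)$, then the number of monomials of degree at most $D$ in $d$ variables is $\binom{d+D}{D}\le(e(d+D)/D)^D=n^{o(1)}$.
\end{fact}

\subsection{The Evaluation Problem}\label{sec:preli:problem}

\begin{definition}[$\Eval_C$]
The input consists of $X$ and the weights of $S$, with $d\le C\log n$ and $LH\le n^C$. All entries are rationals of at most $\log^Cn$ bits. The task is to output $Y$ with $\rn{Y-S(X)}\le n^{-C}$.

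A class of networks is \emph{$t$-hard} if, assuming SETH, for every $\delta>0$ there is a $C$ such that $\Eval_C$ on this class cannot be solved in time $O(t^{1-\delta})$.
\end{definition}

Time is measured on a word RAM. Our algorithms are deterministic and work for every fixed $C$. We use SETH \cite{ip01} only through the following standard consequence. It comes from the reduction of Williams \cite{wil05} and the sparsification lemma \cite{ipz01}, by splitting the variables into groups of unequal size.

\begin{lemma}[Orthogonal Vectors]\label{lem:ov}
Assume SETH. Fix $k\in\{2,3\}$ and $\alpha_1,\dots,\alpha_k,\delta>0$. There is a $C_0$ such that the following problem cannot be solved in time $O(n^{\alpha_1+\dots+\alpha_k-\delta})$. Given $k$ lists of at most $n^{\alpha_1},\dots,n^{\alpha_k}$ vectors in $\{0,1\}^m$, with $m\le C_0\log n$, decide whether one can choose a vector from each list so that their entrywise product is zero.
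\end{lemma}

\section{Perturbation Property}\label{sec:perturb}

Section~\ref{sec:perturb:size} bounds the tokens. Section~\ref{sec:perturb:error} bounds the effect of making a small error at every layer.

\subsection{Growth of the Tokens}\label{sec:perturb:size}

\begin{lemma}\label{lem:size}
In a $(\beta,T)$-bounded network, $\rn{X^\ell}\le e^{T_\ell}$. If $\beta T\le1/8$, then also $\|x_i^\ell-x_k^\ell\|\le e^{4\beta T_\ell}\|x_i-x_k\|$ for all $i,k$, and $\diam(X^\ell)\le4$.
\end{lemma}
\begin{proof}
The output of a head is a convex combination of the tokens, so layer $\ell$ multiplies $\rn{\cdot}$ by at most $1+v_\ell$.

Suppose that $\diam(X^\ell)\le4$. The attention row $p_i$ is the tilt of $p_k$ by $a_j=(x_i^\ell-x_k^\ell)^\top Wx_j^\ell$, and $\osc(a)\le4\beta\|x_i^\ell-x_k^\ell\|$. Fact~\ref{fac:tilt} gives $\|o_i-o_k\|\le4\beta\|x_i^\ell-x_k^\ell\|$. So the layer multiplies each distance by at most $1+4\beta v_\ell$. Since $2e^{1/2}<4$, the claim follows by induction.
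\end{proof}

\subsection{Growth of Errors}\label{sec:perturb:error}

\begin{lemma}[Stability]\label{lem:stable}
Fix a $(\beta,T)$-bounded network with $T=O(\log n)$ and $L=n^{O(1)}$. Fix multiplicities $w$ on any set of rows, and a negligible $\xi$. Suppose that matrices $X^\ell,Y^\ell$ on these rows satisfy the following conditions.
\begin{itemize}
\item $\rn{X^\ell}\le e^{T_\ell}$, $\diam(X^\ell)=O(1)$, and $\rn{X^{\ell+1}-F_\ell^w(X^\ell)}\le\xi$.
\item $\rn{Y^0-X^0}\le\xi$, and $\rn{Y^{\ell+1}-F^w_\ell(Y^\ell)}\le\xi$ whenever $\rn{Y^\ell-X^\ell}\le1$.
\item Either {\rm(a)} $\beta e^T=O(\log n)$, or {\rm(b)} $\beta\le1$ and $\beta^2e^T=O(\log n)$.
\end{itemize}
Then $\max_\ell\rn{Y^\ell-X^\ell}$ is negligible.
\end{lemma}
\begin{proof}
Let $E_\ell:=\rn{Y^\ell-X^\ell}$ and $R_\ell:=\diam(Y^\ell-X^\ell)\le2E_\ell$. Fix $\ell$ with $E_\ell\le1$. Put $e_i:=y_i^\ell-x_i^\ell$ and $z_i:=x_i^\ell+te_i$ for $t\in[0,1]$. These tokens have diameter $O(1)$ and norm at most $M:=2e^{T_\ell}$.

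On the tokens $z_i$, the output of a head has $t$-derivative
\[
\dot o_i=\E_{p_i}e+\Cov_{p_i}(a_i,z),\qquad a_{ij}:=e_i^\top Wz_j+z_i^\top We_j.
\]
Taking oscillations over $j$, we have $\osc(a_i)=O(\beta E_\ell+\beta MR_\ell)$ and $\osc(a_i-a_k)=O(\beta R_\ell)$. Part 1 of Fact~\ref{fac:tilt} gives $\|\dot o_i\|\le E_\ell+O(\beta E_\ell+\beta MR_\ell)$.

The row $p_i$ is a tilt of $p_k$ by scalars of oscillation $O(\beta)$. Therefore
\begin{align*}
\|\dot o_i-\dot o_k\|
\le{}&\|\E_{p_i}e-\E_{p_k}e\|+\|\Cov_{p_i}(a_i-a_k,z)\|+\|\Cov_{p_i}(a_k,z)-\Cov_{p_k}(a_k,z)\|\\
\le{}&O(\beta R_\ell)+O(\beta R_\ell)+O(\beta^2E_\ell+\beta^2MR_\ell),
\end{align*}
where the first step is the triangle inequality, and the second uses Parts 2, 1 and 3 of Fact~\ref{fac:tilt} in that order. Integrating over $t$ and summing over the heads, we get
\begin{align*}
E_{\ell+1}&\le E_\ell+O(v_\ell)\big((1+\beta)E_\ell+\beta MR_\ell\big)+2\xi,\\
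R_{\ell+1}&\le R_\ell+O(v_\ell)\big(\beta R_\ell+\beta^2E_\ell+\beta^2MR_\ell\big)+4\xi.
\end{align*}

In case (a), the first line gives $E_{\ell+1}\le(1+O(v_\ell)(1+\beta e^{T_\ell}))E_\ell+2\xi$. By Eq.~\eqref{eq:sum}, the product of these factors is at most $\exp(O(T+\beta e^T))=n^{O(1)}$.

In case (b), we may replace $\beta$ by $\max\{\beta,e^{-T}\}$, so that $1/\beta\le n^{O(1)}$. For $\Phi_\ell:=E_\ell+R_\ell/\beta$, the two lines give
\[
\Phi_{\ell+1}\le\big(1+O(v_\ell)(1+\beta^2e^{T_\ell})\big)\Phi_\ell+6\xi/\beta.
\]
The product of these factors is at most $\exp(O(T+\beta^2e^T))=n^{O(1)}$.

In both cases $E_{\ell+1}\le n^{O(1)}\xi$ as long as $E_0,\dots,E_\ell\le1$. This bound is below $1$ for large $n$, so by induction it holds for all $\ell$.
\end{proof}

\section{Layer Collapse Property}\label{sec:collapse}

The \emph{collapse error} of $S$ is $\inf_{S'}\sup_X\rn{S(X)-S'(X)}$. Here $X$ ranges over inputs with $n$ tokens, and $S'$ over one-layer networks with any weights and any number of heads.

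\begin{theorem}\label{thm:collapse}
Fix $c>0$. Let $\eta$ be sufficiently small, $L=\lfloor c\,\eta^{-1}\log(1/\eta)\rfloor$, and $n\ge36$ even. The worst collapse error of an $\eta$-bounded network with $L$ layers and one head is $\Theta(\eta^{2-c}\log(1/\eta))$ if $c\le2$, and $\Omega(\log(1/\eta))$ if $c>2$. The upper bound holds for every $n$.
\end{theorem}
\begin{proof}
The case $c>2$ follows from $c=2$ by appending layers with $V=0$. So let $c\le2$, $\beta=\eta^2$ and $T=\eta L$. Then $\beta T=o(1)$, $\beta e^T\le1$, and $\beta Te^T=\Theta(\eta^{2-c}\log(1/\eta))$.

{\bf Upper bound.} Let $U_\ell$ be layer $\ell$ with $W_\ell$ replaced by $0$. It maps $x_i$ to $x_i+V_\ell^\top\bar x$, where $\bar x$ is the mean token. The composition of the $U_\ell$ maps $x_i$ to $x_i+V^\top\bar x$, with $V=(I+V_0)\cdots(I+V_{L-1})-I$. This is a one-layer network.

By Fact~\ref{fac:tilt} and Lemma~\ref{lem:size}, $\rn{F_\ell(X^\ell)-U_\ell(X^\ell)}\le4\beta v_\ell e^{T_\ell}$. Each $U_k$ is $(1+v_k)$-Lipschitz. So the total error is at most $\sum_\ell4\beta v_\ell e^{T_\ell}e^{T-T_{\ell+1}}\le4\beta Te^T$.

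{\bf Lower bound.} Use only one coordinate, with $Q=K=V=\eta$ in every layer. Let $X$ consist of $n/2$ zeros followed by $n/2$ ones, and let $X'=(0,1,\frac12,\dots,\frac12)$. Both have first token $0$ and mean $\frac12$. A zero query attends uniformly, so every one-layer network has the same first output on $X$ and $X'$.

On both inputs the tokens stay nonnegative. By Part 1 of Fact~\ref{fac:tilt}, $o_i$ is nondecreasing in $x_i$, so distances between tokens never shrink. By Lemma~\ref{lem:size}, they grow by a total factor of at most $e^{4\beta T}\le1.2$.

The same fact gives $o_i=\bar x+\beta x_i\nu_i$, where $\nu_i$ is an average of the variances of the tokens under the tilts $p_j\propto e^{tx_j}$ with $0\le t\le\beta x_i\le1$. On input $X$, each such variance is at least $1/(4\cosh^2 0.6)\ge1/6$. On input $X'$, each is at most $2e^{1.2}(0.6)^2/n\le1/12$. Hence the final means differ by at least
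\[
\tfrac12(1+\eta+\eta\beta/6)^L-\tfrac12(1+\eta+\eta\beta/12)^L\ge\frac{\beta T}{24}(1+\eta)^{L-1}=\Omega(\beta Te^T),
\]
where the first step follows from convexity, and the second from $L\eta^2=o(1)$. On both inputs, the first token ends $\frac12+O(\beta T)$ below the mean. Since $e^T\to\infty$, the two first outputs of $S$ differ by $\Omega(\beta Te^T)$. Any one-layer network misses one of them by at least half of this.
\end{proof}

\section{Fast Algorithms}\label{sec:alg}

Section~\ref{sec:alg:ext} shows that each hidden token is a holomorphic function of the corresponding input token. Section~\ref{sec:alg:subset} selects a small subset of tokens, and Section~\ref{sec:alg:add} runs the network on that subset alone. Section~\ref{sec:alg:layer} treats the middle regime.

Except in Lemma~\ref{lem:subset}, which is exact, we compute with $\lceil\log^3n\rceil$ bits after the binary point. In a softmax we absorb $\log w_j$ into the logit, omit keys with $w_j=0$, and subtract the largest logit. All intermediate numbers then have magnitude $e^{O(\log^2n)}$, and all divisors are at least $n^{-O(1)}$. So rounding causes a negligible error in each layer.

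\subsection{Holomorphic Extension}\label{sec:alg:ext}

Let $B_\rho:=\{z\in\mathbb C^d:\|z-x_1\|\le\rho\}$.

\begin{lemma}\label{lem:ext}
Fix a $(\beta,T)$-bounded network and an input. Suppose that $\beta T\le1/100$ and $2\le\rho\le1/(32\beta)$. For each $\ell$ there is a map $r_\ell$, holomorphic near $B_\rho$, such that
\begin{itemize}
\item $r_\ell(x_i)=x_i^\ell-x_1^\ell$ for all $i\in[n]$;
\item $\|r_\ell(z)\|\le e^{64\beta T_\ell}\rho\le2\rho$ for all $z\in B_\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $r_0(z):=z-x_1$. Consider head $h$ of layer $\ell$, and let $p$ and $o_1$ be its attention row and output at token $1$. For $r\in\mathbb C^d$ with $\|r\|\le2\rho$, define
\[
\zeta_j:=r^\top W_{\ell,h}(x_j^\ell-o_1),\qquad
A_h(r):=\frac{\sum_jp_j(e^{\zeta_j}-1)(x_j^\ell-o_1)}{\sum_jp_je^{\zeta_j}}.
\]
Since $\sum_jp_j(x_j^\ell-o_1)=0$, we have $A_h(x_i^\ell-x_1^\ell)=o_i-o_1$.

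By Lemma~\ref{lem:size}, $\|x_j^\ell-o_1\|\le4$. Thus $|\zeta_j|\le4\beta\|r\|\le1/4$ and $|e^{\zeta_j}-1|\le2|\zeta_j|$. The denominator has modulus at least $1/2$, so $A_h$ is holomorphic and $\|A_h(r)\|\le64\beta\|r\|$. The map $r_{\ell+1}:=r_\ell+\sum_hV_{\ell,h}^\top A_h(r_\ell)$ has both properties.
\end{proof}

\subsection{Choosing the Tokens}\label{sec:alg:subset}

The next lemma combines the tools of \cite{ak04,ll12}. We give the proof to account for the bit complexity.

\begin{lemma}\label{lem:subset}
Let the entries of the input $X$ be multiples of $2^{-b}$, and let $N=\binom{d+D}{D}$. In time $n\cdot\mathrm{poly}(N,b,\log n)$ one can find a set $J\subseteq[n]$ with $|J|\le2N$, a probability vector $w$ on $J$, and numbers $\chi_{ij}\in[-2,2]$ such that every polynomial $P$ of degree at most $D$ satisfies
\[
\frac1n\sum_{i=1}^nP(x_i)=\sum_{j\in J}w_jP(x_j),\qquad P(x_i)=\sum_{j\in J}\chi_{ij}P(x_j)\quad(i\in[n]).
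\]
If $\rho\ge4$, and $f$ is holomorphic near $B_\rho$ with $\|f\|\le M$ on $B_\rho$, then $f$ satisfies both identities up to error $O(NM(2/\rho)^D)$.
\end{lemma}
\begin{proof}
Let $\psi_i\in\R^N$ list the monomials of $x_i$, including the constant $1$.

For $w$, process the tokens in order. Keep $\frac1n\sum_{k\le i}\psi_k$ as a nonnegative combination of linearly independent vectors $\psi_j$. If a new vector creates a dependency, move the coefficients along it until one vanishes, and drop that vector. The coefficients are always the unique solution of a linear system with short entries, so they have $\mathrm{poly}(N,b,\log n)$ bits. The constant monomial shows that the final coefficients sum to $1$.

For $\chi$, choose among the $\psi_i$ a basis of their span, and a set of coordinates on which this basis has a nonzero determinant. While some $\psi_i$ has a coefficient of modulus above $2$, exchange it for the corresponding basis vector. By Cramer's rule, this at least doubles the modulus of the determinant. That modulus lies between $2^{-bDN}$ and $N!$, so there are $\mathrm{poly}(N,b)$ exchanges. Let $J$ be the union of the two index sets, and extend $w$ and $\chi$ by zeros.

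For the last claim, let $P$ be the degree-$D$ Taylor polynomial of $f$ at $x_1$. Cauchy's estimate for $t\mapsto f(x_1+t(x_i-x_1))$ on $|t|\le\rho/2$ gives $\|f(x_i)-P(x_i)\|\le M\sum_{k>D}(2/\rho)^k\le M(2/\rho)^D$. Now apply the identities to $P$.
\end{proof}

\subsection{All Layers for the Price of One}\label{sec:alg:add}

\begin{theorem}\label{thm:additive}
Suppose that $T=O(\log n)$, $\beta(1+T)=o(1)$ and $\beta e^T=o(\log n)$. Then $\Eval_C$ on $(\beta,T)$-bounded networks can be solved in time $(n+LH)\,n^{o(1)}$.
\end{theorem}
\begin{proof}
Round the entries of $X$ toward zero to multiples of $2^{-\lceil\log^2n\rceil}$. By Lemmas~\ref{lem:size} and~\ref{lem:stable}(a), this changes $S(X)$ negligibly. Set
\[
\rho:=\min\Big\{\frac1{32\beta},\ \frac{\log n}{\beta e^T},\ \log n\Big\},\qquad D:=\Big\lceil\frac{\log n}{\sqrt{\log\rho}}\Big\rceil.
\]
Then $\rho\to\infty$. So $(2/\rho)^D$ is negligible, and $N=n^{o(1)}$ by Fact~\ref{fac:count}. The algorithm has three steps.
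\begin{enumerate}
\item Compute $J,w,\chi$ by Lemma~\ref{lem:subset}.
\item Run the network on the tokens in $J$, with multiplicities $w$. Call the results $y_j$.
\item For each $i\in[n]$, output $\sum_{j\in J}\chi_{ij}y_j$.
\end{enumerate}
Steps 1 and 3 take time $n^{1+o(1)}$, and Step 2 takes time $LHn^{o(1)}$.

Let $X^\ell$ be the true states on all $n$ tokens. Fix a head of layer $\ell$ and an index $i\in J$, and define
\[
f(z):=\exp\big((x_i^\ell)^\top Wr_\ell(z)\big)\cdot\big(1,\ r_\ell(z)\big)\in\mathbb C\times\mathbb C^d.
\]
If $(f_0,f_1)$ is the uniform average of $f(x_1),\dots,f(x_n)$, then the true output of the head at $i$ is $x_1^\ell+f_1/f_0$. The $w$-average gives in the same way its output on the rows $X_J^\ell$ with multiplicities $w$.

By Lemma~\ref{lem:ext}, $\|f\|\le e^{2\beta e^T\rho}(1+2\rho)\le n^3$ on $B_\rho$. So by Lemma~\ref{lem:subset}, the two averages differ negligibly. By Lemma~\ref{lem:size}, both have $f_0\ge e^{-4\beta e^T}\ge1/n$ and $\|f_1\|\le4f_0$. Hence the two outputs differ negligibly. Summing over the heads, $\rn{X_J^{\ell+1}-F_\ell^w(X_J^\ell)}$ is negligible, uniformly in $\ell$.

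Lemma~\ref{lem:stable}(a) now shows that $\|y_j-x_j^L\|$ is negligible for all $j\in J$. Finally, apply Lemma~\ref{lem:subset} to $f=x_1^L+r_L$, which is bounded by $e^T+2\rho=n^{O(1)}$. It shows that $\|x_i^L-\sum_j\chi_{ij}x_j^L\|$ is negligible. Since $\sum_j|\chi_{ij}|\le4N$, the output has negligible error.
\end{proof}

\begin{remark}
Step 1 uses only $X$, $\beta$ and $T$. The same $n^{o(1)}$ tokens therefore serve every network in the class.
\end{remark}

\subsection{Almost Linear Time per Layer}\label{sec:alg:layer}

\begin{theorem}\label{thm:perlayer}
Suppose that one of the following holds.
\begin{itemize}
\item[\rm(a)] $T=O(1)$ and $\beta=o(\log n)$.
\item[\rm(b)] $T=O(\log n)$, $\beta(1+T)\le1/8$ and $\beta^2e^T=O(\log n)$.
\end{itemize}
Then $\Eval_C$ on $(\beta,T)$-bounded networks can be solved in time $LHn^{1+o(1)}$.
\end{theorem}
\begin{proof}
In both cases Lemma~\ref{lem:size} gives $\diam(X^\ell)=O(1)$, and the corresponding case of Lemma~\ref{lem:stable} applies. So it suffices to compute one head with negligible error in time $n^{1+o(1)}$, on tokens $y_j$ of norm $n^{O(1)}$ and diameter $O(1)$.

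The logits may be large, so we first remove their common part. Let $p$ be the attention row of token $1$, computed directly, and let $r_j:=y_j-y_1$. The difference $y_i^\top Wy_j-y_1^\top Wy_j-r_i^\top Wr_j$ does not depend on $j$. Hence
\[
o_i=y_1+\frac{\sum_jp_j\exp(r_i^\top Wr_j)\,r_j}{\sum_jp_j\exp(r_i^\top Wr_j)}.
\]
These exponents lie in $[-b,b]$ for some $1\le b=o(\log n)$, so the denominator is at least $1/n$.

We can now use the polynomial method of \cite{as23}. Let $\lambda:=(\log n)/b\to\infty$ and $D:=\lceil\log n/\sqrt{\log\lambda}\rceil$. On $[-b,b]$, the Taylor polynomial of $\exp$ of degree $D-1$ has error at most $e^b(eb/D)^D\le n\lambda^{-D/2}$, which is negligible. Substitute it and expand in the monomials $r_j^\kappa$ of $r_j$. By Fact~\ref{fac:count} there are $n^{o(1)}$ of them. Compute all sums $\sum_jp_jr_j^\kappa(1,r_j)$ once. Each $o_i$ then takes time $n^{o(1)}$.
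\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:hard:setup} describes an encoding shared by all our reductions. Section~\ref{sec:hard:two} proves the bounds $nL$. Section~\ref{sec:hard:count} counts orthogonal triples, and Section~\ref{sec:hard:amp} amplifies the count when $c>4$.

Fix $\alpha>0$. All networks in this section have one head. The $\eta$-bounded networks have
\begin{align}\label{eq:params}
\eta=1/\lceil n^\alpha\rceil,\qquad L=\lfloor c\,\eta^{-1}\log(1/\eta)\rfloor,
\end{align}
and the $(\beta,1)$-bounded networks have $L=\lceil n^\alpha\rceil$. Unused layers have $V=0$.

\subsection{The Encoding}\label{sec:hard:setup}

We may assume that $\delta<\min\{1,\alpha\}$. We reduce from Lemma~\ref{lem:ov} with $k-1$ lists of exponent $1$, stored in the tokens, and one list $\Gamma$ of exponent $\alpha-\delta/2$, stored in the weights. Each reduction takes time $(n+L)\log^{O(1)}n$. So an evaluation algorithm with running time $O((n^{k-1}L)^{1-\delta})$ would solve the instance in time $O(n^{k-1+\alpha-\delta})$, which Lemma~\ref{lem:ov} excludes.

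By padding, we may assume that $n$ is large and even, that $m=\Theta(\log n)$ is a perfect square, and that the token lists are $a_1,\dots,a_{n-2}$ and $b_1,\dots,b_{n-2}$. When $k=2$, one of these lists is unused and is set to zero. Note that $(m+1)|\Gamma|\le n^\alpha$. We write $\langle a,b,q\rangle:=\sum_ta_tb_tq_t$.

A token has two blocks $a,b\in\R^m$ and six scalar coordinates. There are $n-2$ \emph{data tokens} and two \emph{probes}, named $+$ and $-$. Their initial values are
\[
\begin{array}{l|cc|cccccc}
 &a&b&g&f&u&s&y&z\\\hline
\text{data token }i&a_i&b_i&1&1&0&0&0&0\\
\text{probe }\pm&a_1&0&1&0&\pm1&0&0&0
\end{array}
\]
In the actual input, the blocks are divided by $4\sqrt m$ and the scalars by $4$, so each row has norm at most $1$. We describe layers in the unscaled coordinates, by giving the logit of query $i$ and key $j$. Its terms contribute to $\|W\|$ as follows.
\begin{itemize}
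\item A term $\gamma\cdot(\text{scalar of }i)(\text{scalar of }j)$ contributes at most $16|\gamma|$.
\item For $q\in\{0,1\}^m$, a term $\gamma\langle a_i,b_j,q\rangle$, $\gamma g_i\langle b_j,q\rangle$ or $\gamma\langle a_i,q\rangle f_j$ contributes at most $16m|\gamma|$.
\end{itemize}
We write $\avg(f)$ for $\sum_jp_{ij}f_j$, and likewise for the other scalars. An update such as ``add $\gamma\avg(f)$ to $s$'' has $\|V\|=|\gamma|$. Any $W$ with $\|W\|\le\eta^2$ is realized by $Q=W/\eta$ and $K=\eta I$.

\begin{lemma}[Growing the common part]\label{lem:gain}
Fix $0<c'<c$ and let $G:=\lceil\eta^{-c'}\rceil$. There is a sequence of at most $L-4/\eta$ layers, all $\eta$-bounded, that sets $g=G$ on every token and changes nothing else.
\end{lemma}
\begin{proof}
If the current value is $g$, let $g'$ be $\min\{G,(1+\eta)g\}$ rounded down to a multiple of $\eta^2$. Use $W=0$ and add $(g'/g-1)\avg(g)$ to $g$. The coefficient lies in $[0,\eta]$ and has $O(\log n)$ bits. Every step except the last multiplies $g$ by at least $1+\eta-\eta^2$. So $(c'+o(1))\eta^{-1}\log(1/\eta)$ steps suffice.
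\end{proof}

\subsection{Layers Cannot Share Work}\label{sec:hard:two}

\begin{theorem}\label{thm:hard:c2}
If $c>2$, then $\eta$-bounded networks are $nL$-hard.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gain} with $2<c'<c$, and let $\Lambda:=\lceil\log^2n\rceil$. For each $q\in\Gamma$, use a layer with logit
\[
(\Lambda/G)\,g_i\,\big(f_j-2\langle b_j,q\rangle\big)
\]
that adds $\eta\avg(f)$ to $s$. It has $\|W\|=O(m\Lambda/G)\le\eta^2$.

A probe has logit $0$. A data token has logit $\Lambda$ if $\langle b_j,q\rangle=0$, and at most $-\Lambda$ otherwise. So the final value of $s$ is at least $\eta/2$ if there is an orthogonal pair, and at most $ne^{-\Lambda}$ if there is none. Error $n^{-C}$ separates these cases when $C$ is large.
\end{proof}

With logits of constant size, no layer can single out a token. We use the denominator of the softmax instead.

\begin{theorem}\label{thm:hard:const}
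For every constant $\beta>0$, $(\beta,1)$-bounded networks are $nL$-hard.
\end{theorem}
\begin{proof}
We may assume that $\beta\le1$ is rational. For this proof only, let $f=1$ on half of the tokens and $f=0$ on the rest. Put $\gamma:=\beta/(32m)$ and $t_k:=e^{\gamma k}\in[1,2]$ for $0\le k\le m$. The logit $\gamma(kg_i-\langle a_i,q\rangle)f_j$ has $\|W\|\le\beta$, and at token $i$ it gives
\[
\avg(f)=\frac{t_k}{t_k+t_{\langle a_i,q\rangle}}.
\]
By partial fractions,
\[
R(t):=\frac{\prod_{r=1}^m(t_r-t)}{\prod_{k=0}^m(t_k+t)}=\sum_{k=0}^m\lambda_k\frac{t_k}{t_k+t},
\qquad
\lambda_k=\frac{\prod_{r=1}^m(t_r+t_k)}{t_k\prod_{k'\ne k}(t_{k'}-t_k)}.
\]
We have $|t_k-t_{k'}|\ge\gamma|k-k'|$ and $\gamma^mm!\ge(\beta/(32e))^m=n^{-O(1)}$. Therefore
\[
|\lambda_k|\le\frac{4^m}{\gamma^mk!(m-k)!}\le\frac{8^m}{\gamma^mm!}\le n^{O(1)},\qquad
R(t_0)\ge\frac{\gamma^mm!}{3^{m+1}}\ge n^{-O(1)}.
\]
For each $q\in\Gamma$ and each $k$, use a layer with the logit above that adds $\kappa\lambda_k\avg(f)$ to $s$. Some $\kappa\ge n^{-O(1)}$ makes the total value weight at most $1/2$. Since $R$ vanishes at $t_1,\dots,t_m$, the final value at token $i$ is
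\[
s_i=\kappa R(t_0)\cdot\#\{q\in\Gamma:\langle a_i,q\rangle=0\}.
\]
Rounding each $\kappa\lambda_k$ to $\lceil\log^3n\rceil$ bits changes this negligibly. For large $C$, error $n^{-C}$ reveals whether any count is nonzero.
\end{proof}

\begin{remark}
No layer in this proof reads $s$, so the network equals a one-layer network with $L$ heads. Thus even an exact collapse, to a layer with many heads, need not save time.
\end{remark}

\subsection{Counting Orthogonal Triples}\label{sec:hard:count}

\begin{lemma}\label{lem:triples}
Suppose that the following conditions hold.
\begin{itemize}
\item Every token has $g=G\ge1$, and the other coordinates have their initial values.
\item $\gamma\in(0,1/m]$, $\kappa\in(0,1]$ and $G$ are rationals of $O(\log n)$ bits.
\item $B:=m\log(6/(\gamma m))$.
\end{itemize}
Then one can construct a rational $\widetilde\tau\in[0,1]$ and $(m+1)|\Gamma|$ layers, each with $\|W\|=O(\gamma m^2+B/G)$ and $\|V\|\le2^{m+1}\kappa$, that change only $s$. The final mean $\bar s$ satisfies $|\bar s-\widetilde\tau|\ge e^{-O(B)}$. Moreover, $\bar s>\widetilde\tau$ if and only if the three lists contain an orthogonal triple.
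\end{lemma}
\begin{proof}
Let $P(t):=\prod_{r=1}^m(t-e^{-\gamma r})=\sum_{k=0}^m\lambda_kt^k$. Then $\sum_k|\lambda_k|\le2^m$ and $1\ge P(1)\ge(\gamma/2)^mm!\ge e^{-B}$. Choose an integer $\Lambda=O(B)$ with $e^\Lambda\ge16n^3|\Gamma|2^me^B$. For each $q\in\Gamma$ and $0\le k\le m$, use a layer with logit
\[
-\gamma k\langle a_i,b_j,q\rangle-(\Lambda/G)\,g_if_j
\]
that adds $\kappa\lambda_k\avg(f)$ to $s$.

Both probes have logit $0$. So at token $i$,
\[
\avg(f)=\frac Z{2+Z},\qquad Z:=e^{-\Lambda}\sum_{j\text{ data}}e^{-\gamma k\langle a_i,b_j,q\rangle}\le ne^{-\Lambda}.
\]
This differs from $Z/2$ by at most $n^2e^{-2\Lambda}/4$. Let $N_i$ count the pairs of a data token $j$ and a vector $q\in\Gamma$ with $\langle a_i,b_j,q\rangle=0$. Put $\tau:=\kappa e^{-\Lambda}P(1)/(4n)\ge e^{-O(B)}$. Then
\[
|s_i-2n\tau N_i|\le\kappa|\Gamma|2^mn^2e^{-2\Lambda}/4\le\tau/16,
\]
where the first step holds because $P(e^{-\gamma r})=0$ for $1\le r\le m$, and the second follows from the choice of $\Lambda$.

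Since $B=O(\log^2n)$, the error stays below $\tau/4$ after each $\kappa\lambda_k$ is rounded to $\lceil\log^3n\rceil$ bits. The probes have the same count as data token $1$. Thus $\bar s\ge7\tau/4$ if there is an orthogonal triple, and $\bar s\le\tau/4$ otherwise. Take $\widetilde\tau$ within $\tau/4$ of $\tau$.
\end{proof}

\begin{theorem}\label{thm:hard:log}
Assume SETH. For every $\delta>0$ there is a $C$ such that $\Eval_C$ on $(C\log n,1)$-bounded networks cannot be solved in time $O((n^2L)^{1-\delta})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:triples} with $G=1$, $\gamma=1/m$ and $\kappa=2^{-m-1}/L$. Then $B=O(\log n)$. So $\|W\|=O(\log n)$, the total value weight is at most $1$, and $|\bar s-\widetilde\tau|\ge n^{-O(1)}$.
\end{proof}

\subsection{Amplifying a Small Signal}\label{sec:hard:amp}

In an $\eta$-bounded network, Lemma~\ref{lem:triples} needs $\gamma<\eta^2$. It then guarantees a gap of only $e^{-O(\log^2n)}$, far below the allowed error. We amplify this gap through the feedback term $\beta^2MR_\ell$ from the proof of Lemma~\ref{lem:stable}.

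\begin{lemma}\label{lem:amp}
Suppose that the following conditions hold.
\begin{itemize}
\item Every token has $g=G=\lceil\eta^{-c'}\rceil$, where $c'>4$.
\item The coordinates $f,u,z$ have their initial values.
\item Every token has the same value $y$, with $e^{-O(\log^2n)}\le|y|\le1$.
\end{itemize}
Then there are $2/\eta$ layers, $\eta$-bounded and independent of $y$, after which $z_+-z_-$ has the sign of $y$ and modulus at least $n^{-O(1)}$.
\end{lemma}
\begin{proof}
Let $\epsilon:=\eta^2/100$ and $A:=\eta^{-2}\lceil\log^3n\rceil$. Define
\[
\pi_{ij}:=\epsilon u_iu_j-(g_i/G)(u_j+10Af_j).
\]
We use $1/\eta$ rounds, each consisting of two layers.
\begin{enumerate}
\item With logit $\pi_{ij}+\epsilon y_iu_j+(A/G)g_iz_j$, add $\eta\avg(u)$ to $z$.
\item With logit $\pi_{ij}$, add $-\eta\avg(u)$ to $z$.
\end{enumerate}
Both have $\|W\|\le32\epsilon+O(A/G)\le\eta^2$, where the last step uses $c'>4$.

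{\bf One round.} Throughout, $|z_j|\le2$. So each data token has logit at most $-8A$, and each probe has logit at least $-2A-2$. The data tokens therefore receive total attention at most $ne^{-5A}$.

Put $w:=\epsilon y+A(z_+-z_-)/2$. On the two probe keys, the first logit equals $u_j(\epsilon u_i-1+w)$ plus a term independent of $j$. So at the query $i=\pm$, up to error $ne^{-5A}$, the first layer has $\avg(u)=\tanh(-1+w\pm\epsilon)$ and the second has $\avg(u)=\tanh(-1\pm\epsilon)$. Let $h(x):=\frac12(\tanh(x+\epsilon)-\tanh(x-\epsilon))$. One round replaces $w$ by
\begin{align}\label{eq:round}
w+A\eta\big(h(-1+w)-h(-1)\big)+\xi,\qquad|\xi|\le2A\eta ne^{-5A}\le e^{-A}.
\end{align}

{\bf Many rounds.} Let $r:=A\eta\epsilon=\eta\lceil\log^3n\rceil/100=o(1)$. By the mean value theorem, $h'(x)=\epsilon\tanh''(x')$ for some $x'$ within $\epsilon$ of $x$. Since $\tanh''\ge1/4$ on $[-1.6,-0.4]$, we have $h'\ge\epsilon/4$ on $[-1.5,-0.5]$. Also $e^{-A}=o(r\epsilon|y|)$. So if $\epsilon|y|\le|w|\le1/2$, then Eq.~\eqref{eq:round} multiplies $w$ by a factor of at least $1+r/5$.

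Since $0\le h\le\epsilon$, every round changes $w$ by at most $r+e^{-A}\le1/4$. So if $|w|>1/2$, then the next value has the same sign and modulus at least $1/4$.

Initially $w=\epsilon y$. By induction, after $t$ rounds $w$ has the sign of $y$, and
\[
|w|\ge\min\{1/4,\ (1+r/5)^t\epsilon|y|\}.
\]
For $t=1/\eta$ we have $(1+r/5)^t=e^{\Omega(\log^3n)}$, so $|w|\ge1/4$. Then $z_+-z_-=2(w-\epsilon y)/A$ has the sign of $y$ and modulus at least $1/(4A)$.
\end{proof}

\begin{theorem}\label{thm:hard:c4}
If $c>4$, then $\eta$-bounded networks are $n^2L$-hard.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gain} with $4<c'<c$. Then apply Lemma~\ref{lem:triples} with $\gamma=\eta^2/m^3$ and $\kappa=2^{-m-1}\eta$. Here $B=O(\log^2n)$, so $\|W\|=O(\eta^2/m+B/G)\le\eta^2$ and $\|V\|\le\eta$. This stage uses at most $1/\eta$ layers, and hence $|\bar s|\le1$.

Next use one layer with $W=0$ that adds $\frac\eta2\big(\avg(s)-(\widetilde\tau/G)\avg(g)\big)$ to $y$. It has $\|V\|\le\eta$, and it sets $y=\frac\eta2(\bar s-\widetilde\tau)$ on every token. Finally, apply Lemma~\ref{lem:amp}.

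We have used at most $4/\eta$ layers after Lemma~\ref{lem:gain}. For large $C$, error $n^{-C}$ determines the sign of $z_+-z_-$. This sign is positive exactly when there is an orthogonal triple.
\end{proof}

\section{Putting it All Together}\label{sec:together}

\begin{theorem}[Formal version of Theorem~\ref{thm:main:informal}]\label{thm:main}
Fix $\alpha,c>0$, and let $\eta,L$ be as in Eq.~\eqref{eq:params}. Consider $\eta$-bounded networks with $L$ layers and one head. Their worst collapse error tends to $0$ if and only if $c<2$. Moreover:
\begin{itemize}
\item {\bf Part 1.} If $c\le2$, then $\Eval_C$ can be solved in time $(n+L)n^{o(1)}$ for every $C$.
\item {\bf Part 2.} If $2<c\le4$, then $\Eval_C$ can be solved in time $Ln^{1+o(1)}$ for every $C$, and the class is $nL$-hard.
\item {\bf Part 3.} If $c>4$, then the class is $n^2L$-hard.
\end{itemize}
\end{theorem}
\begin{proof}
The claim about collapse follows from Theorem~\ref{thm:collapse}. The networks are $(\beta,T)$-bounded with $\beta=\eta^2$ and $T=c\log(1/\eta)=O(\log n)$. Thus
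\[
\beta(1+T)=o(1),\qquad\beta e^T=\eta^{2-c},\qquad\beta^2e^T=\eta^{4-c}.
\]
Part 1 follows from Theorem~\ref{thm:additive}, Part 2 from Theorems~\ref{thm:perlayer}(b) and~\ref{thm:hard:c2}, and Part 3 from Theorem~\ref{thm:hard:c4}.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:logits:informal}]\label{thm:logits}
Fix $\alpha>0$. Consider $(\beta,1)$-bounded networks with $L=\lceil n^\alpha\rceil$ layers and one head.
\begin{itemize}
\item {\bf Part 1.} If $\beta=o(1)$, then $\Eval_C$ can be solved in time $(n+L)n^{o(1)}$ for every $C$.
\item {\bf Part 2.} If $\beta=\Omega(1)$ and $\beta=o(\log n)$, then $\Eval_C$ can be solved in time $Ln^{1+o(1)}$ for every $C$, and the class is $nL$-hard.
\item {\bf Part 3.} If $\beta=\omega(\log n)$, then the class is $n^2L$-hard.
\end{itemize}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:additive}, Part 2 from Theorems~\ref{thm:perlayer}(a) and~\ref{thm:hard:const}, and Part 3 from Theorem~\ref{thm:hard:log}.
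\end{proof}

\section{Conclusion}\label{sec:concl}

For polynomially small weights, layer collapse lasts until depth $2\eta^{-1}\log(1/\eta)$. Up to that depth, a network can be evaluated in about the time needed to read its input and its weights. Almost linear time per layer then suffices until depth $4\eta^{-1}\log(1/\eta)$, so escaping layer collapse does not force quadratic time. Beyond that depth, under SETH, small weights give no polynomial speedup over the direct computation.

\appendix
\section{Limitations}

We treat unmasked attention with skip connections, and without MLPs or normalization. We bound weights in spectral norm, while \cite{as25} bounds their entries. An entrywise bound $\eta$ implies a spectral bound $d\eta$, so our algorithms apply with that parameter, but the sharp constants refer to the spectral norm. The lower bounds concern inverse polynomial error and worst-case networks of polynomial depth. For $c>4$, the direct computation matches our lower bound in its number of arithmetic operations and exponentials; we do not bound the precision that it needs.

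\end{document}
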